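# Which Invariances Are Tractable? An ETH Dichotomy for Polynomial Regression under Compact Site-Permuting Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry can make the sample complexity of polynomial regression independent of the input dimension. Yet general-purpose algorithms for exact invariance still manipulate all monomials, at a cost of $d^{\Theta(k)}$ in degree $k$. We determine when this cost is avoidable, for every family of compact groups, finite or infinite, that permute $d$ sites and act orthogonally on a fixed number of features per site. The answer is given by one condition on the site permutations, which we call *non-expansion*. If it holds, then for every fixed $k$ and all large $d$, a single algorithm builds features spanning exactly the invariant polynomials of degree at most $k$. It needs only uniform samples from the group and polynomially many real operations, with an exponent independent of $k$. Evaluating the features takes $d^{2+\varepsilon}$ operations, for any fixed $\varepsilon>0$. If the condition fails, then for every large $k$ and infinitely many $d$, distribution-free learning needs either $d^{\Omega(k)}$ samples or, under the nonuniform Exponential Time Hypothesis (ETH), predictors of size $d^{\Omega(k/\log k)}$.

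**Keywords:** invariance, polynomial regression, complexity dichotomy, statistical–computational gaps

## 1. Introduction

An invariant model has fewer degrees of freedom than an unconstrained one, and the resulting savings in data are well understood (Bietti et al., 2021; Tahmasebi and Jegelka, 2023). For sets, graphs and point clouds, the number of invariant polynomials of a fixed degree stays bounded as the input grows (Díaz et al., 2025). Much less is known about when symmetry also saves computation.

Soleymani et al. (2025a) introduced spectral averaging, which enforces exact invariance under a finite group without enumerating it. Soleymani et al. (2025b, 2026) extended it to infinite groups by showing that random elements impose all the necessary linear constraints. The running time is independent of the group, but polynomial in the dimension of the *unconstrained* feature space. In degree $k$, one thus pays $d^{\Theta(k)}$ even when only a bounded number of coefficients remain to be learned.

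Sometimes this is wasteful: invariants of sets can be evaluated in linear time (Díaz et al., 2025). Sometimes it appears necessary: invariants of graphs include subgraph counts, which are hard under ETH (Marx, 2010). Both groups are very large, and both have boundedly many invariants of each degree. We identify the property that separates these two examples, and prove that it classifies every family of site-permuting groups.

### 1.1. Problem statement

An input $x=(x_s)_{s\in\Omega}$ assigns a vector $x_s\in\mathbb R^b$ to each site of $\Omega=[d]$, where $b$ is fixed. The symmetry group $G=G_d$ is any closed subgroup of $O(b)\wr S_d$. Thus each element permutes the sites and applies an orthogonal matrix at each site. This covers all permutation groups, rotations of point clouds, and local gauge transformations.

We consider an arbitrary family $(G_d)$, indexed by infinitely many values of $d$. Its members need not be related to one another. A quantity is *small* if it is at most $d^{o(1)}$. Degrees and tuple lengths are fixed as $d\to\infty$.

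Let $\mathcal P_k$ be the space of $G$-invariant polynomials of degree at most $k$, and let $N_k=\dim\mathcal P_k$. We observe $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\mu$ and $y_i=f^\star(x_i)+\epsilon_i$. The noise is independent and centered, with variance at most $\sigma^2$, and $|f^\star|\le1$ on the support of $\mu$. The risk is
$$\mathcal R(\widehat f)=\mathbb E\|\widehat f-f^\star\|_{L^2(\mu)}^2 .$$

> For which groups can exactly invariant regression of degree $k$ be carried out in time polynomial in $n$ and $d$, with an exponent that does not grow with $k$?

## 2. Main Result

For a tuple $A$ of sites, let $G_A$ be the subgroup fixing each site in $A$. Let $Q_r$ be the number of $G$-orbits on $\Omega^r$. For nonempty $S\subseteq\Omega$, define
$$\mathcal W_r(S)=\sum_{A\in S^r}(\mathbb R^\Omega)^{G_A},\qquad \kappa_r=\max_{S\neq\emptyset}\frac{\dim\mathcal W_r(S)}{|S|}.$$
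The space $\mathcal W_r(S)$ is spanned by the functions of one site that become invariant once $r$ sites of $S$ are pinned.

**Definition.** The family is *non-expanding* if $\kappa_r$ is small for every fixed $r$. Otherwise it is *expanding*.

For sets, $\mathcal W_r(S)$ is spanned by the constants and the indicators of points of $S$, so $\kappa_r\le2$. For graphs on $m$ vertices, the sites are vertex pairs. Pinning two edges of a star also pins the edge joining their endpoints, so $\kappa_2\ge m/2$.

Our algorithm applies the linear algebra of spectral averaging to the stabilizer of each site. A *bundle* is an orthogonal representation $E$ of $G$ with an orthogonal decomposition $E=\bigoplus_sE_s$ such that $gE_s=E_{gs}$. Its *rank* is $\max_s\dim E_s$. Let $P_s^t$ be the orthogonal projection of $E$ onto the sum of all irreducible $G_s$-subrepresentations of dimension at most $t$. Since $gP_s^tg^{-1}=P^t_{gs}$, the spaces $P_s^tE$ are the fibers of a new bundle $\operatorname{Pool}_t(E)$.

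**Algorithm 1** Local Spectral Pooling

*Input:* a Haar sampler for $G$, a degree $k$, a threshold $t$.

1. Set $E^1=(\mathbb R^b)^d$ and $\Phi^1(x)=x$.
2. For $j=2,\dots,k$, compute $\operatorname{Pool}_t(E^{j-1})$ from random elements of the groups $G_s$, and set
$$E^j_s=\bigoplus_{i<j}E^{j-i}_s\otimes P_s^tE^i,\qquad \Phi^j(x)_s=\big(\Phi^{j-i}(x)_s\otimes P_s^t\Phi^i(x)\big)_{i<j}.$$
3. Compute the fixed spaces $(E^j)^G$ from random elements of $G$.

*Output:* the feature map $\Psi$ consisting of the constant $1$ and the projections of $\Phi^j(x)$ onto $(E^j)^G$, for $j\le k$.

Each $\Phi^j$ is equivariant, so the features belong to $\mathcal P_k$. Pooling discards every large irreducible component. The structural result behind the algorithm is that no invariant is lost.

**Proposition 1** *For every non-expanding family and fixed $k$, there is a small $t^\ast$ such that the coordinates of $\Psi$ span $\mathcal P_k$ whenever $t\ge t^\ast$.*

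We count real operations, including square roots and zero tests, and Gaussian and Haar samples at unit cost.

**Theorem 2** *Let the family be non-expanding. Fix $k$ and $\varepsilon\in(0,1)$, and set $t=\lceil d^{\varepsilon/3^{k+1}}\rceil$. For all large $d$ and $\delta\le1/2$, Algorithm 1 runs in time $d^{C}\log(1/\delta)$, where $C$ is an absolute constant. With probability at least $1-\delta$, its features span $\mathcal P_k$ and can be evaluated in time $d^{2+\varepsilon}$.*

*On this event, least squares on the features, clipped to $[-1,1]$, takes time $O(nd^{2+\varepsilon})$ and is exactly invariant. For every $\mu$, it satisfies*
$$\mathcal R(\widehat f)\le C(1+\sigma^2)\frac{N_k(1+\log n)}{n}+8\inf_{f\in\mathcal P_k}\|f-f^\star\|^2_{L^2(\mu)},\tag{1}$$
*and $N_k$ is small.*

For the converse, a *predictor* is a Boolean circuit that reads an initial segment of the binary expansion of each coordinate and outputs a number in binary. Its size includes its inputs. It need not be invariant or polynomial, and it may depend arbitrarily on $G$, $\mu$ and $f^\star$.

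We use nonuniform ETH in the following form: for some $\delta_0>0$ and all large $v$, deciding 3-colorability of $v$-vertex graphs of maximum degree four needs circuits of size $2^{\delta_0v}$. This follows from the corresponding hypothesis for 3-SAT by sparsification and standard reductions (Impagliazzo et al., 2001).

**Theorem 3** *Let the family be expanding. There is $c>0$ such that the following holds for every large $k$ and infinitely many $d$.*

*(a) Suppose some $Q_r$ is not small. Then $N_k\ge d^{ck}$. Any learner with risk below $1/2$ for all $\mu$ and all admissible $f^\star\in\mathcal P_k$ needs at least $N_k/2$ samples.*

*(b) Suppose every $Q_r$ is small. Then $N_k$ is small. Nevertheless, under nonuniform ETH, each of the following tasks needs predictors of size $d^{ck/\log k}$ for some $f^\star\in\mathcal P_k$:*

- *(i) risk at most $1/100$, for some finitely supported $\mu$, where the coordinates of the inputs and the coefficients of $f^\star$ have $O(d^3)$ bits;*
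- *(ii) risk at most $d^{-C_k}$, for $\mu$ uniform on the unit sphere, where $C_k$ does not depend on $d$.*

The two theorems give three regimes for distribution-free learning of $\mathcal P_k$ to constant accuracy.

| Family | Samples | Time | Examples |
|---|---|---|---|
| Non-expanding | $d^{o(1)}$ | $d^{O(1)}$, exponent independent of $k$ | sets, point clouds, leaves of a complete tree of any depth |
| Expanding, all $Q_r$ small | $d^{o(1)}$ | $d^{\Omega(k/\log k)}$ under nonuniform ETH | graphs, matrices under row and column permutations |
| Some $Q_r$ not small | $d^{\Omega(k)}$ | $d^{\Omega(k)}$ | cyclic shifts |

In the last two regimes, the $d^{O(k)}$ cost of spectral averaging is therefore optimal up to a factor $O(\log k)$ in the exponent. The regime depends only on how $G$ permutes the sites. Continuous symmetries of the features never change it.

There is also a purely statistical sufficient condition for tractability, involving all degrees at once.

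**Corollary 4** *Suppose $N_j\le\beta^j$ for all $j\ge1$, where $\beta=\beta(d)$ is small. Then the family is non-expanding, and Theorem 2 applies.*

## 3. Conclusion

For compact site-permuting groups, and under nonuniform ETH, the exponent of invariant polynomial regression is either bounded by an absolute constant or nearly linear in the degree. One algorithm handles every tractable family without being told its structure. The results are asymptotic for fixed $k$, and we have not optimized how large $d$ must be. It remains open to treat arbitrary compact subgroups of the orthogonal group, and to prove hardness for uniform inputs at constant accuracy.

## References

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.

J. Baldwin and S. Shelah. Second-order quantifiers and the complexity of theories. *Notre Dame Journal of Formal Logic*, 1985.

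A. Bietti, L. Venturi, and J. Bruna. On the sample complexity of learning under geometric stability. *NeurIPS*, 2021.

S. Braunfeld and M. Laskowski. Characterizations of monadic NIP. *Transactions of the AMS, Series B*, 2021.

T. Cohen, M. Geiger, and M. Weiler. A general theory of equivariant CNNs on homogeneous spaces. *NeurIPS*, 2019.

R. Curticapean, H. Dell, and D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.

A. Dawar, B. Pago, and T. Seppelt. Symmetric algebraic circuits and homomorphism polynomials. *ITCS*, 2026.

M. Díaz, D. Drusvyatskiy, J. Kendrick, and R. Thomas. Invariant kernels: rank stabilization and generalization across dimensions. arXiv:2502.01886, 2025.

J. Dreier, I. Eleftheriadis, N. Mählmann, R. McCarty, M. Pilipczuk, and S. Toruńczyk. First-order model checking on monadically stable graph classes. *FOCS*, 2024.

Z. Dvořák. *Asymptotical Structure of Combinatorial Objects*. PhD thesis, Charles University, 2007.

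L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

E. Hrushovski. On pseudo-finite dimensions. *Notre Dame Journal of Formal Logic*, 2013.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

B. Kiani, T. Le, H. Lawrence, S. Jegelka, and M. Weber. On the hardness of learning under symmetries. *ICLR*, 2024.

R. Kondor, Z. Lin, and S. Trivedi. Clebsch–Gordan nets: a fully Fourier space spherical convolutional neural network. *NeurIPS*, 2018.

R. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, 1991.

H. Maron, E. Fetaya, N. Segol, and Y. Lipman. On the universality of invariant networks. *ICML*, 2019.

D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.

R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.

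A. Soleymani, B. Tahmasebi, S. Jegelka, and P. Jaillet. Learning with exact invariances in polynomial time. *ICML*, 2025a.

A. Soleymani, B. Tahmasebi, P. Jaillet, and S. Jegelka. From finite to infinite groups: a polynomial-time algorithm for learning with exact invariances. 2025b.

A. Soleymani, B. Tahmasebi, P. Jaillet, and S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.

B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.

## Appendix A. Related Work

The closest works are Soleymani et al. (2025b, 2026), whose randomized computation of fixed spaces is our basic subroutine, and Díaz et al. (2025). The latter give efficient invariant bases for vectors and sets, and note that the general case is unclear. Kiani et al. (2024) prove statistical query lower bounds for learning particular invariant networks.

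Algorithm 1 combines equivariant linear maps between bundles (Cohen et al., 2019) with tensor product nonlinearities (Kondor et al., 2018). Maron et al. (2019) ask which groups admit universal networks whose features are indexed by single sites. Proposition 1 concerns a quantitative, fixed-degree form of that question.

For graphs and matrices, the complexity of invariants is governed by treewidth (Marx, 2010; Curticapean et al., 2017; Dawar et al., 2026), and hardness for those groups is essentially known. Theorem 3 finds the same obstruction in every expanding family with few orbits. Its proof uses Dvořák's (2007) theorem on clique subdivisions and a routing reduction in the style of Marx (2010), both reproved below. It also uses boosting (Schapire, 1990) and random self-reduction (Lipton, 1991).

The principle that a structure either encodes a grid or has tree-like dependence comes from model theory (Baldwin and Shelah, 1985; Braunfeld and Laskowski, 2021). Non-expansion is a linear-algebraic relative of almost linear neighborhood complexity (Dreier et al., 2024). Our calculus of orbit sizes is that of pseudofinite dimension (Hrushovski, 2013), and the use of entrywise powers to bound rank follows Alon (2009). We use no classification theorem for groups.

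## Appendix B. Proofs

**Setting and notation.** Representations are real, and norms of matrices and tensors are Frobenius norms. For a tuple $A$ of length $r$, the group $G_A$ has at most $r\kappa_r$ orbits on $\Omega$. Hence $Q_1\le\kappa_1$ and $Q_{r+1}\le r\kappa_rQ_r$. In a non-expanding family, every $Q_r$ is therefore small.

An invariant tensor is determined by one block per orbit. This gives
$$N_k\le1+\sum_{j=1}^kb^jQ_j.\tag{2}$$
For the same reason, the $G_s$-commutant of a bundle $E$ of rank $\rho$ has dimension at most $Q_3\rho^2$. This bounds the number of irreducible $G_s$-summands of $E$, so
$$\operatorname{rank}\operatorname{Pool}_t(E)\le tQ_3\rho^2.\tag{3}$$

For tuples of sites, write juxtaposition for concatenation, and set
$$h(A\mid C)=\log_d|G_C\cdot A|,\qquad I(A;B\mid C)=h(A\mid C)-h(A\mid BC).$$
The orbit–stabilizer theorem gives $h(AB\mid C)=h(A\mid C)+h(B\mid AC)$. Thus $I$ is nonnegative and symmetric, and obeys the chain rule. All $o(1)$ terms are uniform over tuples of bounded length.

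### B.1. Proof of Proposition 1

**Step 1. A site cannot encode a grid.** We claim that, for every site $c$ and tuples $A,B,C$ of total length at most $r$,
$$\min\{I(c;A\mid BC),\ I(c;B\mid AC),\ I(c;AB\mid C)-I(A;B\mid C)\}\le o(1).\tag{4}$$

Write the minimum as $3\gamma$. We may assume $d^\gamma\ge16$. Put $\iota=I(A;B\mid C)$ and $m=\lceil d^{\iota+\gamma}\rceil$. Draw $A_1,\dots,A_m$ from $G_C\cdot A$ and $B_1,\dots,B_m$ from $G_C\cdot B$, uniformly and independently. Let
$$O_{ij}=\{c':(A_i,B_j,c')\in G_C\cdot(A,B,c)\}.$$
This set is nonempty with probability $d^{-\iota}$.

Condition on values of $A_i,B_j$ for which it is nonempty, and fix $c'\in O_{ij}$. For $i'\ne i$ and $j'\ne j$, the point $c'$ lies in $O_{i'j}$, $O_{ij'}$ and $O_{i'j'}$ with respective probabilities
$$d^{-\iota-I(c;A\mid BC)},\qquad d^{-\iota-I(c;B\mid AC)},\qquad d^{-\iota-I(c;AB\mid C)}.$$
So $c'$ lies in another of the sets with probability at most $4d^{-2\gamma}+4d^{-\gamma}\le1/2$.

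For some outcome, at least $m^2d^{-\iota}/2\ge md^\gamma/2$ of the sets therefore contain a point that belongs to no other. Their indicators are linearly independent. They lie in $\mathcal W_r(S)$, where $S$ consists of the at most $rm$ sites in $C$ and the sampled tuples. Hence $d^\gamma\le2r\kappa_r$, proving (4).

**Step 2. One pinned site is as informative as several.** We next prove
$$h(c\mid a_1\cdots a_r)\ge\min_i h(c\mid a_i)-o(1).\tag{5}$$
By induction, it suffices to show that $\min\{I(c;a\mid B),I(c;B\mid a)\}=o(1)$ for sites $a,c$ and a tuple $B$.

The orbit $G_a\cdot B$ splits into a small number of $G_{aBc}$-orbits. Choose $B'$ in a largest one. Then
$$I(a;B')=I(a;B),\qquad I(B';Bc\mid a)=o(1).\tag{6}$$
Put $\zeta=I(a;B)-I(B;B')$. Expanding each of $I(B';aB)$ and $I(B;aB')$ in two ways gives
$$I(a;B'\mid B)=\zeta+o(1),\qquad I(a;B\mid B')=\zeta+o(1).$$
Consequently $I(a;BB')-I(B;B')=2\zeta+o(1)$. Apply (4) to the site $a$ and tuples $B,B'$, with $C$ empty. Together with nonnegativity, it gives $\zeta=o(1)$.

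By (6) and the chain rule, we now also have $I(B';ac\mid B)=o(1)$. Conditioning on $B'$ thus changes each of $h(c\mid a)$, $h(c\mid B)$ and $h(c\mid aB)$ by $o(1)$.

Apply (4) again, to the site $c$ and tuples $a,B$, with $C=B'$. Its first two terms are $I(c;a\mid B)+o(1)$ and $I(c;B\mid a)+o(1)$. Its third is at least the first minus $o(1)$, because $I(a;B\mid B')=o(1)$. This proves (5).

**Step 3. Dense interactions nearly survive pooling.** Fix $r$ and a small $\rho\ge1$. Let $H=G_s$, and let $X\subseteq\Omega$ and $Y\subseteq\Omega^r$ be $H$-orbits. Let $E$ and $F$ be $H$-bundles over $X$ and $Y$, of rank at most $\rho$. Let $T:F\to E$ be $H$-equivariant, with its nonzero blocks confined to one $H$-orbit of density at least $1/\rho$ in $X\times Y$. We claim that there is a small $t_0$, uniform over these data, such that
$$\|T-P_s^{t_0}T\|\le\|T\|/\rho.\tag{7}$$

Normalize inner products by the uniform probability measures on $X$ and $Y$, and write $(Tv)(c)=\mathbb E_yT(c,y)v(y)$. Scale $T$ so that $\|T\|^2=\mathbb E_{c,y}\|T(c,y)\|^2=1$. Then $\|T(c,y)\|^2\le\rho$ everywhere.

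Decompose $E$ orthogonally into irreducibles $W$, each inside an eigenspace of $TT^*$. Let $P_W$ be the projection onto $W$, and let $\omega=\|P_WT\|^2$ be its *mass*. There are at most $Q_3\rho^2$ summands, so those of mass below $1/(Q_3\rho^4)$ have total mass at most $\rho^{-2}$. It suffices to show that the largest dimension of any other summand, over all the data, is small.

Suppose not. Along a subsequence, there is then a summand $W$ with $\omega\ge d^{-o(1)}$ and dimension $D\ge u^{20}$, for an integer $u\ge d^{\Omega(1)}$. We will show that the family expands.

*A nearly diagonal matrix.* Put $\psi=P_WT/\omega$ and $K=T\psi^*=P_W/D$. By transitivity, for every $c$,
$$\operatorname{tr}K(c,c)=1,\qquad \mathbb E_{c'}\|K(c,c')\|^2=1/D,\qquad \mathbb E_y\|\psi(c,y)\|^2=1/\omega.$$
The symmetric matrix $M(c,c')=\|K(c,c')\|^2$ has diagonal entries at least $1/\rho$. In each row, at most a $u^{-18}$ fraction of the entries exceed $u^{-2}$. A greedy choice gives $Z\subseteq X$ with $|Z|=u^{17}$ such that $M(c,c')\le u^{-2}$ for distinct $c,c'\in Z$.

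*An expansion in invariant functions.* For $\xi=(y,y')\in Y^2$, set
$$U_\xi(c)=T(c,y')^*T(c,y),\qquad V_\xi(c')=\psi(c',y')^*\psi(c',y).$$
Then $M(c,c')=\mathbb E_\xi\langle U_\xi(c),V_\xi(c')\rangle$, with $\|U_\xi(c)\|\le\rho$ and $\mathbb E_\xi\|V_\xi(c')\|^2\le\omega^{-2}$. Let $\widetilde V_\xi(c')$ equal $V_\xi(c')$ when its norm is at most $u^2$, and zero otherwise. Replacing $V$ by $\widetilde V$ changes the expectation by at most $\rho\omega^{-2}u^{-2}$.

Let $O\subseteq X$ be an orbit of the stabilizer $H_\xi$. The matrix entries of $U_\xi$ span an $H_\xi$-stable space of functions on $O$, of dimension at most $\rho^2$. Let $q$ be its reproducing kernel for the uniform probability on $O$. The kernel is invariant, so its diagonal is constant and equals that dimension. Hence $|q|\le\rho^2$. Define
$$\varphi_\xi(c,z)=\frac{|X|}{|O|}q(c,z)$$
if $c,z$ lie in the same orbit $O$ and $|O|\ge u^{-4}|X|$. Set $\varphi_\xi(c,z)=0$ for all other $c\in\Omega$, $z\in X$.

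The function $\varphi_\xi(\cdot,z)$ is $G_{syy'z}$-invariant and bounded by $\rho^2u^4$. Moreover, $\mathbb E_{z\in X}\varphi_\xi(c,z)U_\xi(z)$ equals $U_\xi(c)$ unless the orbit of $c$ is smaller than $u^{-4}|X|$, in which case it vanishes. The probability of this exception over $\xi$ is the same for every $c\in X$. Averaging over $c$ bounds it by $Q_{2r+2}u^{-4}$. Cauchy–Schwarz now gives
$$\Big|M(c,c')-\mathbb E_{\xi,z}\,\varphi_\xi(c,z)\langle U_\xi(z),\widetilde V_\xi(c')\rangle\Big|\le u^{-2}d^{o(1)}.$$

*Sampling.* The integrand is bounded by $\rho^3u^6$. By Hoeffding's inequality and a union bound, some $u^{16}$ samples of $(\xi,z)$ give an empirical average $\widehat M$ within $u^{-2}d^{o(1)}$ of $M$ in every entry. Let $S$ consist of $s$ and all sampled sites, so $|S|\le(2r+2)u^{16}$.

Raise every entry of $\widehat M$ to the ninth power. On $Z\times Z$, the diagonal entries are at least $d^{-o(1)}$, while each off-diagonal absolute row sum is at most $u^{-1}d^{o(1)}$. This submatrix is nonsingular. Each column is a linear combination of products of nine sampled functions $\varphi_\xi(\cdot,z)$, so it is the restriction of a function in $\mathcal W_{18r+18}(S)$. Therefore $\kappa_{18r+18}\ge u/(2r+2)$. This contradicts non-expansion and proves (7).

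**Step 4. Eliminating one tensor factor exactly.** Let $F^1,\dots,F^j$ be bundles of small rank, with $2\le j\le k$, and let $\mathcal T=(F^1\otimes\cdots\otimes F^j)^G$. For $i\ge2$, let $\Pi_i$ be the orthogonal projection that applies $P_s^{t_0}$ to the first factor on the slice where the $i$-th site is $s$. It commutes with $G$.

We claim that, for a small $t_0$, every $T\in\mathcal T$ can be written as
$$T=T_2+\dots+T_j,\qquad T_i\in\Pi_i\mathcal T,\qquad\|T_i\|\le2\sqrt{Q_j}\,\|T\|.\tag{8}$$

Split $T=\sum_OT_O$ according to the orbits $O\subseteq\Omega^j$. Fix $a\in O$. By (5), there is an index $i=i(O)\ge2$ such that
$$|G_{a_2\cdots a_j}\cdot a_1|\ge|G_{a_i}\cdot a_1|/\rho,$$
for a small $\rho$ independent of $O$. Enlarge $\rho$ to exceed $2\sqrt{Q_j}$, the rank of $F^1$, and the product of the other ranks.

Let $H=G_{a_i}$. The slice of $T_O$ with $i$-th site $a_i$ is supported on $H\cdot a$. This orbit has density at least $1/\rho$ in $(H\cdot a_1)\times(H\cdot(a_2,\dots,a_j))$. View the slice as an operator into the first factor and apply (7). All other slices are translates of this one, so $\|T_O-\Pi_{i(O)}T_O\|\le\|T_O\|/\rho$.

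The linear map $LT=\sum_O\Pi_{i(O)}T_O$ on $\mathcal T$ therefore satisfies
$$\|T-LT\|\le\sqrt{Q_j}\,\|T\|/\rho\le\|T\|/2.$$
It is invertible, with inverse of operator norm at most two. Expanding $T=L(L^{-1}T)$ proves (8).

**Step 5. Induction.** Call a map $u$ from inputs to a bundle $F$ *available in degree $i$* if $u=\theta\Phi^i$, where $\theta:E^i\to F$ is a linear equivariant contraction that preserves sites.

Suppose $u,u'$ are available in degrees $i,i'$, with $i+i'\le k$, and let $t_0\le t$. Equivariant maps commute with isotypic projections, so $P_s^{t_0}u=\theta P_s^{t_0}(P_s^t\Phi^i)$. The merged map
$$x\mapsto\big(u'(x)_s\otimes P_s^{t_0}u(x)\big)_s$$
is thus available in degree $i+i'$.

Every homogeneous invariant of degree $j\in[k]$ has the form $\langle T,u_1\otimes\cdots\otimes u_j\rangle$, with $T$ invariant and every $u_i(x)=x$. Apply (8). The range of $\Pi_i$ is the tensor product of the merged bundle, with fibers $F_s^i\otimes P_s^{t_0}F^1$, and the remaining $j-2$ bundles. So each term is an invariant form in $j-1$ available maps. By (3), the ranks remain small.

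Repeat until one factor remains. An invariant linear form in an available map is a linear combination of coordinates of $\Psi$. Only boundedly many sequences of merges occur, and their bundles and thresholds do not depend on $T$. Let $t^\ast$ be the largest of these small thresholds. ∎

### B.2. Proof of Theorem 2

**Step 1. Evaluation.** For large $d$ we have $t\ge t^\ast$, so Proposition 1 applies. Let $R_j$ be the largest rank among $E^1,\dots,E^j$. By (3), $R_j\le ktQ_3R_{j-1}^3$. Every bundle in the algorithm therefore has rank at most
$$R=(kbtQ_3)^{3^k}\le d^{\varepsilon/3+o(1)}.$$
Pooling multiplies by a matrix of size at most $R\times dR$ at each site. There are at most $1+kQ_1R$ features. Evaluation costs $O_k(d^2R^2)\le d^{2+\varepsilon}$, and least squares costs $O(nd^{2+\varepsilon})$.

**Step 2. Construction.** We use Proposition 1 of Soleymani et al. (2025b). For an orthogonal representation of dimension $m$, it shows that $O(m^2\log(1/\delta))$ Haar samples have the same common fixed space as the group, with probability at least $1-\delta$.

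Haar samples of $G_s$ are obtained by rejection, with acceptance probability at least $1/d$. Apply the cited result to the conjugation action of $G_s$ on symmetric matrices over $E^i$. This yields the symmetric part of the commutant.

The commutant is a sum of matrix algebras over $\mathbb R$, $\mathbb C$ and $\mathbb H$. So the eigenspaces of a Gaussian symmetric element $Z$ of it are almost surely irreducible. Then $P_s^tE^i=\ker p(Z)$, where $p$ is the product of the factors of multiplicity at most $t$ in the square-free decomposition of the characteristic polynomial.

Gram–Schmidt gives bases for the fibers, and matrix multiplication gives the action of any sampled element on the new bundles. The cited result also computes $(E^j)^G$. There are $O_k(d)$ subproblems, each of dimension at most $d^3$. A union bound gives total time $d^C\log(1/\delta)$.

**Step 3. Risk.** Theorem 11.3 of Györfi et al. (2002) concerns clipped least squares over a linear space of dimension $N$, for a regression function bounded by one. It bounds the risk by $C\max\{\sigma^2,1\}N(1+\log n)/n$ plus eight times the squared approximation error. This is (1), and $N_k$ is small by (2). ∎

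**Remark on precision.** The separation between the two theorems does not come from their different models of computation. Each layer is a projection or a sitewise tensor product. By (8), the output weights exceed the norms of the coefficient tensors by at most a small factor. Rounding therefore gives Boolean circuits of size $d^{2+\varepsilon}q^{O(1)}$, where $q\ge\log d$ bounds the bit lengths of the input coordinates, the coefficients and the required accuracy.

### B.3. Proof of Theorem 3

The group permutes the quantities $z_s=\|x_s\|^2$. A polynomial in $z$ that is invariant under the site permutations is thus a $G$-invariant of twice its degree.

**Step 1. Many orbits.** Suppose $Q_r\ge d^\varepsilon$ infinitely often. There are at least $Q_r^j/(jr)!$ orbits of multisets of size $jr$, and their monomial orbit sums in $z$ are linearly independent. Taking $j=\lfloor k/(2r)\rfloor$ gives $N_k\ge d^{ck}$.

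Choose $N_k$ points on which $\mathcal P_k$ interpolates arbitrary values. Let $\mu$ be uniform on them, and let $f^\star$ take independent random signs. Fewer than $N_k/2$ samples leave half of the signs unseen, so the expected risk is at least $1/2$. This proves (a).

From now on every $Q_r$ is small, so $N_k$ is small by (2). Fix $r$ and $\varepsilon\in(0,1)$ such that $\kappa_r\ge d^\varepsilon$ infinitely often. We work with large $d$ from this subsequence.

**Step 2. Isolating entries.** We claim that every subspace $\mathcal C\subseteq\mathbb R^{S^r}$ has a restriction to a box $S_1\times\cdots\times S_r$ containing at least $\dim\mathcal C/(1+\ln d)^r$ standard basis vectors.

Consider one coordinate. Let $\varrho(S')$ be the dimension after restricting that coordinate to $S'$, and let $\varrho_j$ be its average over sets of size $j$. Since $\sum_j(\varrho_j-\varrho_{j-1})=\dim\mathcal C$, some $j$ has $j(\varrho_j-\varrho_{j-1})\ge\dim\mathcal C/(1+\ln d)$. Hence some $S'$ satisfies
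$$\sum_{s\in S'}\big(\varrho(S')-\varrho(S'\setminus\{s\})\big)\ge\frac{\dim\mathcal C}{1+\ln d}.$$
The term indexed by $s$ is the dimension of the space of restricted vectors supported on the slice $s$. Replace $\mathcal C$ by the direct sum of these spaces.

Repeat for each coordinate. The operation preserves the property of being a direct sum along earlier coordinates. The final space is therefore spanned by standard basis vectors, proving the claim.

**Step 3. A graph with programmable edges.** Choose $S$ attaining $\kappa_r$. The space $\mathcal W_r(S)$ is spanned by the functions $\mathbf 1_O(A,\cdot)$, for $A\in S^r$ and orbits $O\subseteq\Omega^{r+1}$. Since $Q_{r+1}$ is small, some matrix $(\mathbf 1_O(A,c))_{A\in S^r,c\in\Omega}$ has rank at least $d^{\varepsilon/2}|S|$. In particular $r\ge2$.

Apply Step 2 to its column space. The isolated entries form an $r$-partite hypergraph with more than $r|S|d^{\varepsilon/3}$ edges, where we regard the parts as disjoint. Repeatedly delete vertices of degree below $d^{\varepsilon/3}$. Some edges survive.

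Reorder the coordinates so that the first surviving part is a largest one, of size $p_0$. For each of its vertices, some other coordinate takes at least $d^{\varepsilon/(3r)}$ values on the incident edges. After reordering again, the first two coordinates take at least $p_0d^{\varepsilon/(3r)}/r$ distinct pairs of values. Discard loops and orientations. This gives a graph $\Gamma$ on at most $2p_0$ sites, with average degree at least $d^\alpha$, where $\alpha=\varepsilon/(4r)$.

For vectors $m_1,\dots,m_r,w\in\mathbb R^\Omega$, define
$$W(s_1,s_2)=\sum_{s_3,\dots,s_r,c}\mathbf 1_O(s_1,\dots,s_r,c)\,w(c)\prod_{i=1}^rm_i(s_i),\qquad A=W+W^\top.$$
The matrix $A$ is an equivariant polynomial in these vectors.

Set $m_i=\mathbf 1_{S_i}$. For each edge $e$ of $\Gamma$, choose an isolated entry projecting onto $e$. It supplies a vector $w_e$ for which $A$ is the adjacency matrix of the single edge $e$. Sums of the $w_e$ realize every subgraph of $\Gamma$. By Cramer's rule, we may choose all $w_e$ with a common denominator $\Delta\le d^d$ and numerators bounded by $d^d$.

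**Step 4. A subdivided clique.** We show that $\Gamma$ contains $K_m$, where $m=\lfloor d^{\alpha^2/10}\rfloor$, with its edges replaced by internally disjoint paths of a common length $\ell\le2^{4/\alpha}$.

Consider a graph on $N\le d$ vertices with average degree at least $D\ge8m$. It has a bipartite subgraph of minimum degree at least $D/4$, with sides $|X|\ge|Y|$. Keep each vertex of $Y$ with probability $8m/D$. By the Chernoff and Markov inequalities, some outcome $Y'$ has $|Y'|\le16m|Y|/D$ and contains at least $m$ neighbors of each vertex of $X$.

Assign to each vertex of $X$, in turn, an unused pair of its neighbors in $Y'$. If this fails, all pairs among some $m$ vertices are already used, giving a once-subdivided $K_m$. Otherwise we obtain a once-subdivided copy of a graph with at most $16mN/D$ vertices and average degree at least $D/(8m)$. Continue with that graph.

During the first $\lceil3/\alpha\rceil$ rounds, $D\ge d^{0.6\alpha-o(1)}$. Each round thus multiplies the number of vertices by at most $d^{-\alpha/2+o(1)}$. Completing all these rounds would leave fewer than one vertex, so a clique is found. Each round doubles the path length, giving the bound on $\ell$.

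**Step 5. Invariants that count homomorphisms.** Take three disjoint sets $U_0,U_1,U_2$ of $q=\lfloor m/3\rfloor$ clique vertices, each identified with $[q]$. Let $U_3$ be the set of interior vertices of all the paths. Put $D_i=\operatorname{diag}(\mathbf 1_{U_i})$ and
$$B=A(D_3A)^{\ell-1},\qquad M=D_0BD_1BD_2BD_0.$$

Given a digraph $\mathcal D$ on $[q]$, choose $w$ to switch on the paths from $U_0$ to $U_1$ corresponding to its arcs. Also switch on the paths of the identity matchings from $U_1$ to $U_2$ and from $U_2$ to $U_0$. For distinct clique vertices, $B$ records whether their path is on. Hence $M$ is the adjacency matrix of $\mathcal D$ on $U_0$, and vanishes elsewhere.

Let $J$ be a digraph on $[p]$ with $e\le3p$ arcs and no isolated vertices. Then
$$\hom(J,\mathcal D)=\sum_{a\in\Omega^p}\ \prod_{(i,j)\in J}M(a_i,a_j).\tag{9}$$
Treat the $r+4$ indicator vectors as variables. The right side is an invariant polynomial in them and $w$. It is homogeneous of degree $3\ell e$ in $w$, and has total degree $O(p)$.

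We encode all these vectors in $z$. Let $\lambda_s\in[2^{r+4}]$ record the indicator values at $s$. Choose univariate rational polynomials that recover each indicator from the label. Choose another that vanishes with derivative one at every label. Substitute their values at $z_s$ for the indicators and for $w(s)$, respectively, in (9).

This gives an invariant $F(z)$ of degree at most $C_0p$, where $C_0$ depends only on $r$ and $\varepsilon$. It does not depend on $\mathcal D$. As a polynomial in $\eta$,
$$F(\lambda+\eta w)=\eta^{3\ell e}\hom(J,\mathcal D)+\text{terms of higher degree}.\tag{10}$$
Let $p=2^h$ be the largest power of two with $2C_0p\le k$. The coefficients of $F$ have a common denominator $O_k(1)$, and their absolute values sum to at most $d^{O_k(1)}$.

**Step 6. Encoding 3-colorability.** Identify $[p]$ with $\{0,1\}^h$. The de Bruijn graph joins words related by a one-letter shift, and has at most $2p$ edges. Let $J$ contain the arc $(i,j)$, for $i<j$, when these nodes are adjacent or $j=i+1$.

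Given a $v$-vertex graph of maximum degree four, assign an independent uniform word to each vertex. For each edge, concatenate the words of its endpoints. The $h+1$ windows of length $h$ form a de Bruijn walk between the two words. Put both endpoints into the *bag* of every node on this walk.

Each window is uniform, so the expected number of walks visiting a node is at most $2v(h+1)/p$. Changing one word affects at most four walks. By the bounded differences inequality, all bags have size at most $5v(h+1)/p$ with probability at least $1/2$, for large $v$. A fixed list of $v^2+1$ assignments therefore contains a successful one for every input graph.

The vertices of $\mathcal D$ are the pairs $(i,\chi)$, where $\chi$ properly 3-colors bag $i$. Add an arc from $(i,\chi)$ to $(j,\chi')$ if $(i,j)\in J$ and the colorings agree on common vertices.

Arcs increase the first coordinate, and $J$ contains the directed path $1,\dots,p$. A homomorphism must therefore send each $i$ to a coloring of bag $i$. The bags containing any given vertex are connected in the de Bruijn graph, and every input edge lies in a bag. Thus $\hom(J,\mathcal D)>0$ exactly when the input is 3-colorable.

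The digraph has at most $p\,3^{5v(h+1)/p}\le q$ vertices if
$$v=\lfloor c_1(k/\log k)\log d\rfloor,$$
for a suitable $c_1>0$ independent of $k$. Pad it with isolated vertices. The map from the input graph to $w$ has circuits of size $d^{O(1)}$, with an absolute exponent.

We now show that predictors of size $\mathsf s$ for all targets in either task give 3-colorability circuits of size $(\mathsf s d)^{O(1)}$, again with an absolute exponent. ETH then forces $\mathsf s\ge d^{ck/\log k}$ for large $k$.

**Step 7. Constant accuracy.** Set $\eta=2^{-d^2}$. Map the instance to the point with
$$x_s=(\sqrt{\lambda_s+\eta w(s)},0,\dots,0),$$
rounded to $d^3$ binary places. The higher coefficients in (10) are at most $d^{O_k(d)}$. At this point, the invariant $f(x)=\eta^{-3\ell e}F(z)$ therefore equals $\hom(J,\mathcal D)+o(1)$.

For $0\le j\le k\log_2d$, let $\mathcal X_j$ consist of the instances whose count is zero or lies in $[2^j,2^{j+1})$. On these instances, $f/2^{j+1}$ is bounded by one. It is $o(1)$ on negative instances and at least $1/2-o(1)$ on positive ones.

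Suppose that every distribution on $\mathcal X_j$ admits a predictor of size $\mathsf s$ with risk at most $1/100$ for this target. Thresholding it at $1/4$ gives classification error at most $1/4$. By the minimax theorem, some distribution over these classifiers has error at most $1/4$ on each instance. There are at most $2^{v^2}$ instances, so a majority of $O(v^2)$ classifiers is correct throughout $\mathcal X_j$. The OR of these majorities over $j$ decides 3-colorability. This proves (i).

**Step 8. Uniform inputs.** Clear the bounded denominator of $F$, and write $F=\sum_jF_j$ in homogeneous parts. For a suitable $\Lambda=d^{O_k(1)}$, the invariants $f_j(x)=F_j(z)/\Lambda$ are bounded by one on the unit sphere. Suppose each has a predictor of size $\mathsf s$ and risk at most $d^{-C_k}$.

Fix $z\in\{0,\dots,d^2\}^\Omega$ and set $x_s=(\sqrt{z_s},0,\dots,0)$. Let $y$ be standard Gaussian in $\mathbb R^{bd}$, and put $y_i=y+id^{-2}x$ for $0\le i\le2j$. Homogeneity gives
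$$\sum_{i=0}^{2j}(-1)^i\binom{2j}{i}\|y_i\|^{2j}f_j\Big(\frac{y_i}{\|y_i\|}\Big)=\frac{(2j)!}{d^{4j}\Lambda}F_j(z).$$

Each $y_i$ is within $o(1)$ of $y$ in total variation. By Markov's inequality, with probability $1-o(1)$, all $\|y_i\|\le d$ and all predictions have error at most $d^{1-C_k/2}$. For large enough $C_k$, rounding recovers the integer $F_j(z)$.

Generating $y$ to $(\mathsf s d)^{O(1)}$ bits supplies all the bits read by the predictors correctly with probability $1-o(1)$. Repeat the procedure, take the majority answer, and fix the randomness. We obtain a circuit of size $(\mathsf s d)^{O(1)}$ that evaluates $F$ on the whole grid.

Fix $k+1$ primes in $(d,d^2]$ that do not divide $\Delta$. They exist because $\Delta\le d^d$. Modulo each prime, the grid circuit evaluates $F(\lambda+\eta w)$ at $\eta=0,\dots,k$. Interpolation and (10) give $\hom(J,\mathcal D)$ modulo that prime. The count is at most $d^k$, so these residues determine it. This proves (ii). ∎

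### B.4. Proof of Corollary 4

Let $|S|=m$, and let the pointwise stabilizer $G_S$ have $M$ orbits on $\Omega$. Then $\dim\mathcal W_r(S)\le M$. Put $j=m\lceil\log_2d\rceil$. We show that $M\le2\beta^4j$, and may assume $M\ge j$.

Choose one representative of each orbit. For each set $A$ of $j$ representatives, form the multiset $S+A$. Suppose $g(S+A)=g'(S+A')$, where $g$ and $g'$ agree on $S$. Then $g'^{-1}g\in G_S$ maps $A$ to $A'$, so $A=A'$. Each $G$-orbit therefore contains at most $d^m\le2^j$ of these multisets.

Distinct orbits give linearly independent orbit sums, of degree $2(m+j)\le4j$ in $x$. Hence
$$\beta^{4j}\ge N_{4j}\ge2^{-j}\binom Mj\ge\Big(\frac{M}{2j}\Big)^j.$$
Thus $\kappa_r\le2\beta^4\lceil\log_2d\rceil$ for every $r$, which is small. ∎
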